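# Strange terms in the epi-limits of convex stochastic optimization problems with approximated measurability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $j\ge 0$ be convex in $u\in\mathbb R^m$. On a separable nonatomic probability space, fix random variables such that $j(\boldsymbol\xi_n,\cdot)$ epi-converges in probability to $j(\boldsymbol\xi,\cdot)$ and $j(\boldsymbol\xi_n,0)\to j(\boldsymbol\xi,0)$ in $L^1$. We ask which functionals are strong epi-limits, or Mosco limits, in $L^p$ $(1\le p<\infty)$ of

$$F_n(\mathbf u)\stackrel{\rm def}{=}\mathbb E[j(\boldsymbol\xi_n,\mathbf u)]+\delta_{\{\mathcal B_n\text{-measurable}\}}(\mathbf u)$$

for some sequence $\mathcal B_n$ which Kudo converges to a given $\mathcal B$. An additional integral term can appear, and we characterize the possible terms by linear inequalities. The characterization covers every limit whose integrand has a domain with nonempty interior, hence every limit if the expected costs stay bounded on an open set of decisions. For $p>1$ and coercive costs which admit a concentration measure, we also find the exact set of limits of the optimal values.

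## 1 Introduction

A decision maker whose information is a σ-field $\mathcal B$ minimizes

$$F(\mathbf u)\stackrel{\rm def}{=}\mathbb E[j(\boldsymbol\xi,\mathbf u)]+\delta_{\{\mathcal B\text{-measurable}\}}(\mathbf u).$$

In computations, $\boldsymbol\xi$ and $\mathcal B$ are replaced by approximations $\boldsymbol\xi_n$ and $\mathcal B_n$, and $F$ by $F_n$. Chancelier [6] gave sufficient conditions for $F_n$ to Mosco converge to $F$ when the two approximations are chosen independently. We ask what else $F_n$ can converge to when both approximations converge.

Other limits do occur. Take $j(\xi,u)=(\xi u-1)^2$, a standard Cauchy variable $\boldsymbol\xi$ and $\mathcal B=\sigma(\boldsymbol\xi)$. Let $\boldsymbol\xi_n$ be $\boldsymbol\xi$ clipped to $[-n,n]$. Let $\mathcal B_n$ be generated by a sensor which returns $\boldsymbol\xi$, except that with probability $1/n$ it returns an independent copy. Then $F_n$ Mosco converges to $F(\mathbf u)+\frac4\pi\mathbb E[\mathbf u^2]$ (Remark 1), so the scheme creates a Tikhonov penalty. Following Cioranescu and Murat [7], we call such a term *strange*.

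We work under the assumptions stated in the abstract, and call a limit *solid* if its integrand has a domain with nonempty interior. Theorem 1 shows that a solid functional is a limit if and only if it is $F(\mathbf u)+\int h(t,u(t))\,d\mu$, where $h\ge0$ is a convex $\mathcal B$-normal integrand such that

$$\sum_i\int_{B_i}\ell_i(h)\,d\mu\ \le\ \eta\Big(\max_i\ell_{i,n}\big(j(\boldsymbol\xi_n,\cdot)\big)\Big).$$

Here the $B_i\in\mathcal B$ are disjoint, the $\ell_{i,n}\to\ell_i$ are finite linear combinations of point evaluations, and $\eta$ is a modulus of uniform integrability (Definition 2). Each solid limit is reached in the Mosco sense with finite σ-fields. The condition becomes explicit in two cases.

- If $\boldsymbol\xi_n=\boldsymbol\xi$, it says that $h(t,\cdot)$ satisfies every linear inequality which the cost satisfies up to an integrable error (Theorem 2).
- If the costs are bounded in $L^1$ at each decision, then along a subsequence they lose a measure $\nu$ of scenarios. The strange terms are the ways of distributing part of $\nu$ over the observations (Theorem 3). Under coercivity, the limits of the optimal values fill the interval from $\min F$ to the value of an explicit robust problem (Theorem 4).

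We do not classify limits which are not solid, nor weak epi-limits which are not Mosco limits.

The earlier results known to us give conditions for convergence to the original problem: see [1,23] for varying information, [4,5,6] for both approximations, and [17] for relaxed constraints. A Monte Carlo counterexample in [5] shows that the notions of convergence matter. Integral functionals without measurability constraint are treated in [8,9,15], and by Giner [12], who uses a modulus of uniform integrability as an error term in a lower bound. It is known that well chosen conditioning can change the limiting behavior of real random variables [2,14]. Our question is modeled on the description of all limits of Dirichlet problems by Dal Maso and Mosco [10]. The answer in Theorem 2 resembles the Lévy–Steinitz rearrangement theorem [20]. The proofs use the convexity of ranges of vector measures [11,18], and that of Theorem 3 is in the manner of Strassen [21].

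Section 2 fixes the notations. Section 3 adapts known tools to our setting. Section 4 proves that the inequalities are necessary (4.1) and sufficient (4.2), gathers the main theorem (4.3), and treats the two explicit cases (4.4 and 4.5).

## 2 Definitions and notations

Let $(T,\mathcal F,\mu)$ be a complete nonatomic probability space with $L^1$ separable. Put $U=\mathbb R^m$ and $Q=\mathbb Q^m$, and fix $1\le p<\infty$. For sets, $A_n\to A$ means $\mu(A_n\triangle A)\to0$. Integrals are with respect to $\mu$ unless indicated. Sub σ-fields contain the null sets, and are called *finite* when generated by these and a finite partition.

The σ-field $\mathcal B$ is fixed. We choose finite σ-fields $\mathcal P_k$ increasing to $\mathcal B$ and finite sets $Q_k$ increasing to $Q$.

We write $\mathcal B_n\to\mathcal B$ for Kudo convergence [16], that is $\mathbb E[X|\mathcal B_n]\to\mathbb E[X|\mathcal B]$ in $L^1$ for all $X\in L^1$. This convergence is metrizable, and it has two consequences. First, each $B\in\mathcal B$ is the limit of the sets $\{\mathbb E[1_B|\mathcal B_n]>1/2\}\in\mathcal B_n$. Second, a weak $L^1$ limit of $\mathcal B_n$-measurable variables $X_n$ is $\mathcal B$-measurable. To see this, pass to the limit in $\mathbb E[X_nY]=\mathbb E[X_n\mathbb E[Y|\mathcal B_n]]$ for bounded $Y$.

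An *integrand* is a normal integrand [19, Definition 14.27] with values in $[0,\infty]$ which is convex in $u$. It is a *$\mathcal B$-integrand* if it is $\mathcal B$-normal. We write $\gamma(u)$ for $\gamma(\cdot,u)$ and $\gamma(\mathbf u)$ for $t\mapsto\gamma(t,u(t))$, and we put $I(\gamma)(\mathbf u)=\int\gamma(\mathbf u)$. For a $\mathcal B$-integrand $\gamma$ we define on $L^p(U)$

$$G_\gamma\stackrel{\rm def}{=}I(\gamma)+\delta_{\{\mathcal B\text{-measurable}\}}.$$

Integrands *epi-converge in probability* if every subsequence has a further subsequence which epi-converges for almost every $t$.

Let $j:\mathbb R^l\times U\to[0,\infty]$ be lsc, and convex in $u$. Put $f_n(t,u)=j(\xi_n(t),u)$ and $f(t,u)=j(\xi(t),u)$. The proofs use only these integrands. **We assume throughout:**

**(A1)** $f_n$ epi-converges in probability to $f$.

**(A2)** $f_n(0)\to f(0)$ in $L^1$.

Assumption (A1) holds if $\boldsymbol\xi_n=\boldsymbol\xi$, or if $j$ is finite and continuous and $\boldsymbol\xi_n\to\boldsymbol\xi$ in probability. In (A2), a translation replaces $0$ by any fixed decision. We sometimes add:

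**(A3)** $\sup_n\mathbb E[f_n(u)]<\infty$ for every $u$ in some nonempty open set.

By [22, Propositions 12 and 15], there is a $\mathcal B$-integrand $g$ such that $g(\mathbf u)=\mathbb E[f(\mathbf u)|\mathcal B]$ for all $\mathcal B$-measurable $\mathbf u$. Thus $F=G_g$. We define $g_n$ likewise from $f_n$ and $\mathcal B_n$. If $\mathcal B_n\to\mathcal B$, then $g_n(0)\to g(0)$ in $L^1$.

**Definition 1** *A convex function is* solid *if its domain has nonempty interior. An integrand $\gamma$ is solid if $\gamma(t,\cdot)$ is solid a.s. A functional $G$ is solid if $G(0)<\infty$ and $G=G_\gamma$ for a solid $\mathcal B$-integrand $\gamma$.*

If $G$ is solid, every $\gamma$ with $G=G_\gamma$ is solid. Indeed, the values $G(u1_B)$ for $B\in\mathcal B$ determine the set $\{\gamma(u)<\infty\}$ up to a null set, for each $u\in Q$.

## 3 Epi-limits

The sequence $F_n$ **s**-*epi-converges* to $G$ if, for each $\mathbf u\in L^p(U)$:

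- $\liminf F_n(\mathbf u_n)\ge G(\mathbf u)$ whenever $\mathbf u_n\to\mathbf u$ strongly;
- $\limsup F_n(\mathbf u_n)\le G(\mathbf u)$ for one such sequence, called a recovery sequence.

It *Mosco converges* if the first inequality also holds for weakly convergent sequences.

We use two facts on lsc convex functions $\phi_n,\phi:U\to[0,\infty]$.

**(E1)** If $\phi$ is solid, then $\phi_n$ epi-converges to $\phi$ if and only if $\phi_n\to\phi$ pointwise on a dense set. In that case $\phi_n\to\phi$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}\phi$, and pointwise outside $\operatorname{dom}\phi$ [19, Theorem 7.17].

**(E2)** If $\phi$ is proper, the envelopes $\phi^k(u)=\min_v\{\phi(v)+k|u-v|\}$ are convex, $k$-Lipschitz, at most $\phi(0)+k|u|$, and increase to $\phi$. If $\phi_n$ epi-converges to $\phi$, then $\phi_n^k\to\phi^k$ pointwise [19, Theorem 7.33], hence locally uniformly.

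The statements of this section are variants of known ones. Compare Lemma 2 with [13], Proposition 1 with [3], and Proposition 2 with [6,15].

**Lemma 1** *(a) If $\mathbf u_n\to\mathbf u$ in probability and $A_n\to A$, then $\liminf\int_{A_n}f_n(\mathbf u_n)\ge\int_Af(\mathbf u)$.*

*(b) Suppose that $\int_Bf(u)<\infty$ for all $u$ near a finite set $V$. There are sets $C_n\subset B$ with $C_n\to B$ such that $\int_{C_n'}f_n(v)\to\int_Bf(v)$ for $v\in V$, whenever $C_n'\subset C_n$ and $C'_n\to B$.*

*Proof:* Part (a) follows from (A1) and Fatou's lemma. In (b), $V\subset\operatorname{int}\operatorname{dom}f(t,\cdot)$ a.s. on $B$. By (E1), $f_n(v)\to f(v)$ in probability on $B$. Take $C_n=B\cap\{|f_n(v)-f(v)|\le1\text{ for all }v\in V\}$ and use dominated convergence. □

**Lemma 2** *Let $\gamma_n$ epi-converge in probability to $\gamma$, with $(\gamma_n(0))$ uniformly integrable. Then $\gamma_n^k(u)\to\gamma^k(u)$ in $L^1$ for all $k$ and $u$. Moreover $\liminf I(\gamma_n)(\mathbf u_n)\ge I(\gamma)(\mathbf u)$ whenever $\mathbf u_n\to\mathbf u$ weakly in $L^1(U)$.*

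*Proof:* By Fatou's lemma, $\gamma(0)$ is integrable. A weakly convergent sequence $\mathbf u_n$ is uniformly integrable. By (E2), $\gamma_n^k(\mathbf u_n)-\gamma^k(\mathbf u_n)$ is uniformly integrable and tends to $0$ in probability, hence in $L^1$. Constant sequences give the first claim. Since $I(\gamma^k)$ is convex and continuous on $L^1(U)$,

$$\liminf I(\gamma_n)(\mathbf u_n)\ge\liminf I(\gamma^k)(\mathbf u_n)\ge I(\gamma^k)(\mathbf u).$$

Let $k\to\infty$. □

**Lemma 3** *Let $\mathcal B_n\to\mathcal B$. Suppose that $g_n^k(u)\to\gamma_k(u)$ weakly in $L^1$ for all $k\in\mathbb N$ and $u\in Q$. Then the $\gamma_k$ extend to $\mathcal B$-integrands, and $F_n$ **s**-epi-converges to $G_\gamma$, where $\gamma=\sup_k\gamma_k$. Also $\gamma(0)\le g(0)$.*

*Proof:* Each $\gamma_k(u)$ is $\mathcal B$-measurable, and linear inequalities pass to weak limits. So, almost surely, $\gamma_k(t,\cdot)$ is nonnegative, $k$-Lipschitz and midpoint convex on $Q$, it increases with $k$, and $\gamma_k(0)\le g(0)$. We extend it by continuity. We have

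$$I(g_n^k)(\mathbf u_n)\to I(\gamma_k)(\mathbf u)\quad\text{if }\mathbf u_n\to\mathbf u\text{ in }L^1(U).\tag{1}$$

Indeed this holds for a fixed simple $Q$-valued function, and all these functionals are $k$-Lipschitz on $L^1(U)$. The lower inequality follows, because $F_n\ge I(g_n^k)$ and limits of $\mathcal B_n$-measurable functions are $\mathcal B$-measurable.

Now let $\mathbf u$ be bounded with $a=G_\gamma(\mathbf u)<\infty$, and put $\mathbf w_n=\mathbb E[\mathbf u|\mathcal B_n]$. Choose a $\mathcal B_n$-measurable $\mathbf v_n$ attaining the minimum which defines $g_n^k(\mathbf w_n)$ [19, Theorem 14.37]. By (1),

$$I(f_n)(\mathbf v_n)+k\|\mathbf v_n-\mathbf w_n\|_1\to I(\gamma_k)(\mathbf u)\le a.$$

Letting $k$ tend to infinity slowly with $n$, we get $\mathbf v_n\to\mathbf u$ in $L^1$ with $\limsup I(f_n)(\mathbf v_n)\le a$. Replace $\mathbf v_n$ by $0$ where $|\mathbf v_n|>\|\mathbf u\|_\infty+1$. By (A2), this gives a recovery sequence in $L^p$. For unbounded $\mathbf u$, apply this to $\mathbf u1_{\{|\mathbf u|\le M\}}$ and let $M\to\infty$ slowly, using $\gamma(0)\in L^1$. □

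**Proposition 1** *If $\mathcal B_n\to\mathcal B$, a subsequence of $F_n$ **s**-epi-converges to some $G_\gamma$, where $\gamma(0)=g(0)$ and $\gamma(u)\ge g(u)$ a.s. for all $u\in Q$.*

*Proof:* Since $g_n^k(u)\le g_n(0)+k|u|$, the Dunford–Pettis theorem gives a subsequence to which Lemma 3 applies. If $\mathbf v_n$ is a $\mathcal B_n$-measurable minimizer for $g_n^k(u)$, then

$$g_n^k(u)=\mathbb E\big[f_n(\mathbf v_n)+k|u-\mathbf v_n|\ \big|\,\mathcal B_n\big]\ge\mathbb E[f_n^k(u)|\mathcal B_n].$$

By Lemma 2, $\gamma_k(u)\ge\mathbb E[f^k(u)|\mathcal B]$. Let $k\to\infty$. □

**Proposition 2** *If $\mathcal B_n\to\mathcal B$ and $g_n$ epi-converges in probability to a $\mathcal B$-integrand $\gamma$, then $F_n$ Mosco converges to $G_\gamma$.*

*Proof:* Apply Lemma 2 to $g_n$. It gives the hypothesis of Lemma 3 with $\gamma_k=\gamma^k$, and also the weak lower inequality. □

**Remark 1** Consider the example of the introduction, with sensor output $\mathbf y_n$ and clipping map $c_n$. For bounded $X$, write $\mathbb E[X|\mathcal B]=z(\boldsymbol\xi)$. Then $\mathbb E[(X-z(\mathbf y_n))\psi(\mathbf y_n)]=O(1/n)$ uniformly over $|\psi|\le1$, which gives $\mathcal B_n\to\mathcal B$. Moreover

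$$g_n(u)=\Big(1-\frac1n\Big)(c_n(\mathbf y_n)u-1)^2+\frac{u^2\,\mathbb E[\boldsymbol\xi_n^2]+1}{n},\qquad \mathbb E[\boldsymbol\xi_n^2]\sim\frac{4n}\pi.$$

Proposition 2 gives the announced limit.

## 4 Propositions

A *frame* is a pair $(S,V)$ of finite sets with $V\subset S\subset Q$. A *test* on this frame is given by coefficients $c\in\mathbb R^S$ which are nonnegative on $S\setminus V$. It acts on functions with values in $[0,\infty]$ by

$$\ell(\phi)\stackrel{\rm def}{=}\begin{cases}\sum_{u\in S}c_u\phi(u)&\text{if $\phi$ is finite on }V,\\-\infty&\text{otherwise,}\end{cases}$$

with $0\cdot\infty=0$. Tests on a frame converge when their coefficients do, and $\ell\mapsto\ell(\phi)$ is lsc. For an integrand $\gamma$, we write $\ell(\gamma)$ for the random variable $t\mapsto\ell(\gamma(t,\cdot))$.

The frame *fits* a convex function $\phi$ if $V\subset\operatorname{int}\operatorname{dom}\phi$ and $\phi=\infty$ on $S\setminus V$. It *fits a $\mathcal B$-integrand $h$ on $B$* if it fits $h(t,\cdot)$ for $t\in B$ and $h$ is bounded on $B\times W$ for some neighborhood $W$ of $V$.

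The set of $t$ for which a frame fits $h(t,\cdot)$ is an increasing union of $\mathcal B$-sets on which it fits $h$. To obtain them, require $h\le r$ at the vertices of the cubes of side $1/r$ centered at the points of $V$. We refer to this as *exhaustion*.

For extended real random variables $X_n$, we use the following form of Rosenthal's modulus of uniform integrability:

$$\eta(X_n)\stackrel{\rm def}{=}\lim_{\varepsilon\downarrow0}\ \liminf_{n}\ \sup_{\mu(A)\le\varepsilon}\int_AX_n^+ .$$

**Definition 2** *A $\mathcal B$-integrand $h$ is* admissible *if*

$$\sum_{i=1}^N\int_{B_i}\ell_i(h)\le\eta\Big(\max_{i\le N}\ell_{i,n}(f_n)\Big)\tag{2}$$

*whenever $B_1,\dots,B_N\in\mathcal B$ are disjoint and non-null and, for each $i$, $\ell_{i,n}\to\ell_i$ are tests on a frame which fits $h$ on $B_i$.*

We need the following *splitting* property. Given $A\in\mathcal F$, $s\in(0,1)$ and finitely many $[0,\infty]$-valued variables, $A$ splits into two parts which carry the fractions $s$ and $1-s$ of its measure and of each integral. To prove it, cut $A$ into countably many pieces on which each variable is bounded or identically infinite, and apply Lyapunov's convexity theorem on each piece.

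The next proposition determines the costs which disjoint rare events can carry.

**Proposition 3** *For $i\le N$, let $(S_i,V_i)$ be a frame and let $z_i:S_i\to[0,\infty]$ be finite exactly on $V_i$. The following are equivalent.*

*(P) There are sets $A_{1,n},\dots,A_{N,n}$, disjoint for each $n$, such that $\mu(A_{i,n})\to0$ and $\int_{A_{i,n}}f_n(u)\to z_i(u)$ for $u\in S_i$.*

*(D) $\sum_i\ell_i(z_i)\le\eta(\max_i\ell_{i,n}(f_n))$ for all tests $\ell_{i,n}\to\ell_i$ on the frames $(S_i,V_i)$.*

*Proof:* Write $X_n=\max_i\ell_{i,n}(f_n)$. Under (P), the $f_n(v)$ with $v\in V_i$ are integrable on $A_{i,n}$ for large $n$. Therefore

$$\sum_i\ell_i(z_i)\le\liminf_n\sum_i\int_{A_{i,n}}\ell_{i,n}(f_n)\le\liminf_n\int_{\bigcup_iA_{i,n}}X_n^+\le\eta(X_n).$$

Assume (D). Fix $M\ge1$, and let $z^M$ be $z$ with $\infty$ replaced by $M$. Let $Z_n$ be the set of $y\in\prod_i\mathbb R^{S_i}$ for which there are disjoint sets $A_i$, of total measure at most $1/M$, such that

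$$y_i(u)=\int_{A_i}f_n(u)\ \text{ on }V_i,\qquad y_i(u)\le\int_{A_i}f_n(u)\ \text{ on }S_i\setminus V_i.$$

The set $Z_n$ contains $0$ and is convex. Indeed, given two families $(A_i)$ and $(A'_i)$, complete them to partitions by sets $A_0$ and $A_0'$. Split each $A_i\cap A'_{i'}$ in proportions $s$ and $1-s$, and assign the first part to the index $i$ and the second to $i'$.

We claim that $\operatorname{dist}(z^M,Z_n)\to0$. Otherwise there are $\rho>0$ and, along a subsequence, unit vectors $c_n\to c$ such that

$$\sup_{y\in Z_n}\langle c_n,y\rangle\le\langle c_n,z^M\rangle-\rho.$$

The coordinates of $c_n$ on $S_i\setminus V_i$ are nonnegative, because those of $y$ can be decreased at will. So $c_n$ and $c$ define tests $\ell_{i,n}\to\ell_i$. Outside the subsequence we put $c_n=c$.

Let $\mu(A)\le1/M$. Partition $A\cap\{X_n>0\}$ into sets $A_i$ on which $X_n=\ell_{i,n}(f_n)$. The sets $A_i^R=A_i\cap\{f_n\le R\text{ on }V_i\}$ increase to $A_i$. For $R'\ge R$, the vector $y_i(u)=\int_{A_i^R}\min(f_n(u),R')$ belongs to $Z_n$. Letting $R'\to\infty$ and then $R\to\infty$ gives

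$$\int_AX_n^+\le\sup_{y\in Z_n}\langle c_n,y\rangle .$$

Hence $\eta(X_n)\le\langle c,z^M\rangle-\rho<\sum_i\ell_i(z_i)$, which contradicts (D). This proves the claim. Letting $M$ tend to infinity slowly with $n$ gives (P). □

### 4.1 Inequalities satisfied by the **s**-epigraphical limit

**Proposition 4** *If $\mathcal B_n\to\mathcal B$ and $F_n$ **s**-epi-converges to a solid functional $G$, then $G=F+I(h)$ with $h$ admissible.*

*Proof:* Write $G=G_\gamma$ with $\gamma$ as in Proposition 1. Almost surely, $O(t)=\operatorname{int}\operatorname{dom}\gamma(t,\cdot)$ is nonempty and $g\le\gamma$ on $Q$. By convexity, $g(t,\cdot)$ is then finite, continuous and at most $\gamma(t,\cdot)$ on $O(t)$.

*Step 1: localization.* Let $(S,V)$ fit $\gamma$ on a non-null set $B\in\mathcal B$, and put $\Gamma(u)=\int_B\gamma(u)$. Take any $B_n\in\mathcal B_n$ with $B_n\to B$. The lower inequality for $u1_{B_n}\to u1_B$, together with (A2) and $\gamma(0)=g(0)$, gives

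$$\liminf\int_{B_n}f_n(u)\ge\Gamma(u)\qquad(u\in U).\tag{3}$$

Fix $v\in V$. We show that $B_n$ can be chosen so that

$$\limsup\int_{B_n}f_n(v)\le\Gamma(v).\tag{4}$$

Let $a_0,\dots,a_m\in\operatorname{dom}\Gamma$ be the vertices of a nondegenerate simplex with barycenter $v$. Let $\mathbf w_n^s$ be a $\mathcal B_n$-measurable recovery sequence for $a_s1_B$. We have $G(a_s1_B)=\Gamma(a_s)+\int_{T\setminus B}f(0)$. So Lemma 1(a), applied on the complements, shows that

$$\limsup\int_{B_n}f_n(\mathbf w_n^s)\le\Gamma(a_s)\quad\text{whenever }B_n\to B.$$

Intersect $B_n$ with $\{\max_s|\mathbf w_n^s-a_s|\le\rho_n\}$, where $\rho_n\to0$ so slowly that we still have $B_n\to B$. On $B_n$, for large $n$, the point $v$ is a convex combination of the $w_n^s(t)$, with weights tending uniformly to $1/(m+1)$. By convexity,

$$\limsup\int_{B_n}f_n(v)\le\frac1{m+1}\sum_s\Gamma(a_s).$$

Since $\Gamma$ is continuous at $v$, shrinking the simplex slowly with $n$ gives (4).

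*Step 2: extraction of the rare events.* Let $(S_i,V_i)$ fit $\gamma$ on disjoint non-null sets $B_i\in\mathcal B$. Inequality (4) persists on subsets. We can thus intersect the sets obtained for the various $v\in V_i$ and remove overlaps between different indices $i$. With (3), this gives disjoint sets $B_{i,n}\in\mathcal B_n$ such that $B_{i,n}\to B_i$ and

$$\int_{B_{i,n}}f_n(u)\to\int_{B_i}\gamma(u)\qquad(u\in S_i).$$

Lemma 1(b) gives $C_{i,n}\subset B_{i,n}$ with $C_{i,n}\to B_i$ and $\int_{C_{i,n}}f_n(v)\to\int_{B_i}g(v)$ for $v\in V_i$. Let $A_{i,n}$ be the union of $B_{i,n}\setminus C_{i,n}$ and of a fraction $s_n\to0$ of $C_{i,n}$, obtained by splitting. Then $\mu(A_{i,n})\to0$ and

$$\int_{A_{i,n}}f_n(v)\to\int_{B_i}\big(\gamma(v)-g(v)\big)\qquad(v\in V_i).\tag{5}$$

If $s_n\to0$ slowly enough, we also have

$$\int_{A_{i,n}}f_n(u)\ge s_n\int_{B_{i,n}}f_n(u)\to\infty\qquad(u\in S_i\setminus V_i).\tag{6}$$

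*Step 3: the integrand $h$.* Apply (5) with $S=V=\{u,u',(u+u')/2\}$. The left side is convex in $v$, and the set $B$ on which the frame fits $\gamma$ is arbitrary. By exhaustion, $\gamma-g$ is a.s. midpoint convex on $Q\cap O(t)$, hence convex on $O(t)$.

Extend $\gamma-g$ by $\infty$ outside $O(t)$ and let $h(t,\cdot)$ be its lsc hull. The epigraph of $h(t,\cdot)$ is the closure of the set of rational pairs $(u,r)$ with $u\in O(t)$ and $r>\gamma(t,u)-g(t,u)$. So $h$ is a $\mathcal B$-integrand. The lsc convex functions $\gamma$ and $g+h$ agree on $O(t)$ and are infinite outside its closure, so they are equal. Thus $G=F+I(h)$.

Finally, let $(S_i,V_i)$ fit $h$ on disjoint non-null sets $B_i$. The frame then fits $\gamma(t,\cdot)$ for almost every $t\in B_i$. Exhaust $B_i$ by sets on which it fits $\gamma$. For these sets, (5), (6) and Proposition 3 give (2). On $B_i$, the variable $\ell_i(h)$ is bounded or identically $+\infty$, so (2) passes to the limit. □

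### 4.2 Construction of the σ-fields

**Proposition 5** *Let $h$ be admissible, with $g+h$ solid. There are finite σ-fields $\mathcal B_n\to\mathcal B$ for which $F_n$ Mosco converges to $F+I(h)$.*

*Proof:* Put $\gamma=g+h$. Let $Q(t)$ be the set of $u\in Q$ such that each of $g(t,\cdot)$ and $h(t,\cdot)$ is either infinite at $u$ or finite near $u$. The boundary of a convex set is nowhere dense, so $Q(t)$ is dense.

Fix $k$. By exhaustion and subdivision, we choose disjoint non-null sets $B_1,\dots,B_N\in\mathcal B$, of total measure at least $1-1/k$, with these properties:

- each $B_i$ lies in an atom of $\mathcal P_k$;
- the set $S_i=Q(t)\cap Q_k$ does not depend on $t\in B_i$;
- for $u\in S_i$ and $\psi\in\{g,h\}$, either $\psi(u)=\infty$ on $B_i$, or $\psi$ is bounded on $B_i$ times a neighborhood of $u$ and $\psi(u)$ has oscillation at most $1/k$ on $B_i$.

Let $V_i$ be the set of points of $S_i$ at which $h$ is finite on $B_i$. The frame $(S_i,V_i)$ fits $h$ on $B_i$. By admissibility and Proposition 3, there are disjoint sets $A_{i,n}$ with

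$$\mu(A_{i,n})\to0,\qquad\int_{A_{i,n}}f_n(u)\to\int_{B_i}h(u)\quad(u\in S_i).$$

Lemma 1 gives sets $C_{i,n}\subset B_i\setminus\bigcup_{i'}A_{i',n}$ with

$$C_{i,n}\to B_i,\qquad\int_{C_{i,n}}f_n(u)\to\int_{B_i}g(u)\quad(u\in S_i).$$

Here we use part (b) at the points where $g$ is finite, and part (a) at the others.

Let $\mathcal B_{n,k}$ be generated by the disjoint cells $C_{i,n}\cup A_{i,n}$, $i\le N$. These cells converge to the $B_i$, so $\mathcal B_{n,k}\to\mathcal G_k=\sigma(B_1,\dots,B_N)$ as $n\to\infty$. We have $\mathcal G_k\subset\mathcal B$, and each set of $\mathcal P_k$ is within $1/k$ of a set of $\mathcal G_k$. Hence $\mathcal G_k\to\mathcal B$.

For $u\in S_i$, the mean of $f_n(u)$ over the $i$-th cell tends to the mean of $\gamma(u)$ over $B_i$. With the distance $d(x,y)=|\arctan x-\arctan y|$ on $[0,\infty]$, we deduce for $u\in Q_k$ that

$$\limsup_n\mu\Big\{t:\ u\in Q(t),\ d\big(\mathbb E[f_n(u)|\mathcal B_{n,k}](t),\gamma(t,u)\big)>\tfrac3k\Big\}\le\tfrac1k.$$

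Put $\mathcal B_n=\mathcal B_{n,k(n)}$, with $k(n)\to\infty$ slowly enough. Then $\mathcal B_n\to\mathcal B$, and for each $u\in Q$ we have $g_n(u)\to\gamma(u)$ in probability on $\{t:u\in Q(t)\}$. So every subsequence has a further one along which, almost surely, $g_n(t,\cdot)\to\gamma(t,\cdot)$ on $Q(t)$. Since $\gamma$ is solid, (E1) shows that $g_n$ epi-converges in probability to $\gamma$. Proposition 2 concludes. □

### 4.3 The set of limits

Propositions 4 and 5 together give the main theorem.

**Theorem 1** *Assume (A1) and (A2). For a solid functional $G$ on $L^p(U)$, the following are equivalent.*

*(i) $F_n$ **s**-epi-converges to $G$ for some sequence $\mathcal B_n\to\mathcal B$.*

*(ii) $F_n$ Mosco converges to $G$ for some sequence of finite σ-fields $\mathcal B_n\to\mathcal B$.*

*(iii) $G=F+I(h)$ for an admissible $\mathcal B$-integrand $h$.*

*If (A3) also holds, the three statements are equivalent for every functional $G$.*

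*Proof:* Only the last claim remains. Let $u\in Q$ belong to the open set of (A3).

Under (i), Proposition 1 gives $G=G_\gamma$ with $G(0)<\infty$, and $\int\gamma(u)\le\liminf\mathbb E[f_n(u)]<\infty$. So $G$ is solid and Proposition 4 applies.

Under (iii), $g(u)$ is integrable by Lemma 1(a). If $\{h(u)=\infty\}$ were non-null, the test $\phi\mapsto\phi(u)$ on the frame $(\{u\},\emptyset)$ would give $\eta(f_n(u))=\infty$, contrary to (A3). So $g+h$ is solid and Proposition 5 applies. □

We call $G$ *attainable* when (i) holds.

### 4.4 Exact random variable

Suppose that $\boldsymbol\xi_n=\boldsymbol\xi$. The standing assumptions reduce to $\mathbb E[f(0)]<\infty$. Let $K(f)$ be the cone of solid lsc convex functions $\phi\ge0$ such that

$$\mathbb E[\ell(f)^+]<\infty\ \Longrightarrow\ \ell(\phi)\le0\tag{7}$$

for every test $\ell$ whose frame fits $\phi$. This cone does not depend on $\mathcal B$.

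**Theorem 2** *Let $\boldsymbol\xi_n=\boldsymbol\xi$ and $\mathbb E[f(0)]<\infty$. A solid functional is attainable if and only if it is $F+I(h)$ for a $\mathcal B$-integrand with $h(t,\cdot)\in K(f)$ a.s. Moreover, $K(f)$ is the set of solid epi-limits of sequences $u\mapsto\int_{A_n}f(u)$ with $\mu(A_n)\to0$.*

*Proof:* For the first claim, we show that a solid $h$ is admissible if and only if $h(t,\cdot)\in K(f)$ a.s.

Let $h$ be admissible. On each of the countably many frames, choose a countable dense family among the tests with $\mathbb E[\ell(f)^+]<\infty$. For such a test $\eta(\ell(f))=0$. By (2) and exhaustion, $\ell(h)\le0$ a.s. on the set where the frame fits $h(t,\cdot)$. Lower semicontinuity in $\ell$ then gives (7) outside a single null set.

Conversely, let $h(t,\cdot)\in K(f)$ a.s., and suppose that the right side of (2) is finite. Since $T$ is a finite union of sets of arbitrarily small measure, all the $\ell_{i,n}(f)^+$ are integrable for infinitely many $n$. For these $n$, (7) gives $\ell_{i,n}(h)\le0$ a.s. on $B_i$. Hence $\ell_i(h)\le0$ a.s. on $B_i$, and (2) holds.

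We turn to the second claim. If $\phi\in K(f)$, the argument just given proves (D), with $N=1$ and $z=\phi$, on every frame which fits $\phi$. By (P) and a diagonal argument, there are sets with $\mu(A_n)\to0$ and $\int_{A_n}f(u)\to\phi(u)$ at every rational $u$ off the boundary of $\operatorname{dom}\phi$. Then (E1) gives epi-convergence. Conversely, by (E1) a solid epi-limit satisfies (P) on every frame which fits it, and (D) gives (7). □

**Remark 2** The second description computes the cone in concrete cases.

- *Least squares.* Let $j(\xi,u)=(\langle\xi,u\rangle-1)^2$, with $\boldsymbol\xi$ rotation invariant and $\mathbb E|\boldsymbol\xi|^2=\infty$. Then $K(f)$ is the cone of all nonnegative quadratic forms. Indeed, a solid limit forces $\int_{A_n}|\boldsymbol\xi|^2$ to be bounded for large $n$. Then $\int_{A_n}|\boldsymbol\xi|\to0$ and the limit is quadratic. Conversely, given a unit vector $\theta$ and $s>0$, choose $A_n\subset\{|\boldsymbol\xi|>n,\ |\boldsymbol\xi/|\boldsymbol\xi|-\theta|<1/n\}$ with $\int_{A_n}|\boldsymbol\xi|^2=s$. The limit is $s\langle\theta,u\rangle^2$, and sums of such forms satisfy (7).

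- *Almost sure constraints.* Let $\boldsymbol\xi$ be bounded and $j=j_0+\delta_{\{\langle\xi,u\rangle\le1\}}$, with $j_0\ge0$ finite, continuous and convex in $u$. Then $K(f)$ consists of the indicators of the polar sets $Z^\circ$, where $Z$ is a closed subset of the support of the law of $\boldsymbol\xi$. Indeed, $\int_{A_n}f$ is a vanishing term plus $\delta_{Z_n^\circ}$, where $Z_n$ is the essential range of $\boldsymbol\xi$ on $A_n$. The Hausdorff limits of such $Z_n$ are exactly the sets $Z$. Here (A3) holds, so all limits are described.

- *A universal cost.* Among the finite convex functions $\phi\ge0$ with $\phi(0)=0$, take a sequence $(\phi_k)$ which is dense for locally uniform convergence and repeats each term infinitely often. Let $\mu(\boldsymbol\xi=k)=2^{-k}$ and $j(k,\cdot)=2^k\phi_k$ for $k\ge1$, so that $\int_{\{\boldsymbol\xi=k\}}f=\phi_k$. By (E1) and (E2), $K(f)$ contains every solid lsc convex $\phi\ge0$ with $\phi(0)=0$. For $\mathcal B=\mathcal F$, *every* solid integrand with $h(0)=0$ is thus a strange term of this one problem.

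**Remark 3** One often requires $\mathcal B_n\subset\mathcal B$. If $\mathcal B$ is nonatomic, apply Theorem 2 to the integrand $g$ on $(T,\mathcal B,\mu)$. The solid limits of such inner approximations are described by $K(g)$ in place of $K(f)$.

### 4.5 Costs bounded in $L^1$

**Definition 3** *Let $\Theta$ be a compact metric space, $\nu$ a finite measure on $\Theta$, and $q:\Theta\times U\to[0,\infty)$ a continuous function, convex in $u$. The sequence $(f_n)$ has* concentration $(q,\nu)$ *if $f_n(t,u)=w_n(t)\,q(\theta_n(t),u)$, with $\theta_n$ measurable and $w_n\ge0$ bounded in $L^1$, and if there are sets $E_n$ with $\mu(E_n)\to0$ such that:*

- *$(w_n1_{T\setminus E_n})$ is uniformly integrable;*
- *$\int_{E_n}w_n\psi(\theta_n)\to\int\psi\,d\nu$ for every continuous $\psi$.*

If $\sup_n\mathbb E[f_n(u)]<\infty$ for every $u$, some subsequence has a concentration. Indeed, by convexity $M_{n,r}=\max_{[-r,r]^m}f_n$ is bounded in $L^1$ for each integer $r$. So is $w_n=1+\sum_r\varepsilon_rM_{n,r}$, for suitable $\varepsilon_r>0$. The functions $\theta_n(t)=f_n(t,\cdot)/w_n(t)$ lie in a set $\Theta$ of convex functions which is compact for locally uniform convergence. Put $q(\theta,u)=\theta(u)$. The biting lemma (see [12, Theorem 3.5]) gives the sets $E_n$ along a subsequence, and weak compactness of measures gives $\nu$.

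Let $\mathcal H$ be the convex set of integrands

$$h(t,u)=\int_\Theta q(\theta,u)\,\nu_t(d\theta)\qquad\text{with}\qquad\int_T\nu_t\,\mu(dt)\le\nu,$$

where $(\nu_t)$ is a $\mathcal B$-measurable family of finite nonnegative measures.

**Theorem 3** *Assume (A1), (A2), and that $(f_n)$ has concentration $(q,\nu)$. The attainable functionals are exactly the $F+I(h)$ with $h\in\mathcal H$.*

*Proof:* Assumption (A3) holds on all of $U$, so by Theorem 1 we only have to identify the admissible integrands. Since $\ell_{i,n}(q(\theta,\cdot))$ converges uniformly in $\theta$, Definition 3 gives

$$\eta\Big(\max_i\ell_{i,n}(f_n)\Big)=\int_\Theta\Big(\max_i\ell_i(q(\theta,\cdot))\Big)^+\nu(d\theta).\tag{8}$$

It follows that every $h\in\mathcal H$ satisfies (2).

Let $h$ be admissible. As in the proof of Theorem 1, $h$ is a.s. finite. The tests $\phi\mapsto\phi(u)$ and exhaustion show that each $h(u)$ is integrable. Hence (2) holds for arbitrary disjoint sets $B_i$ and frames with $V_i=S_i$.

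Let the $B_i$ be the atoms of $\mathcal P_k$. The vectors $\big(\int q(\theta,u)\,d\nu_i\big)_{i,\,u\in Q_k}$, with $\nu_i\ge0$ and $\sum_i\nu_i\le\nu$, form a compact convex set. Its support function is the right side of (8). By (2), it contains the vector $\big(\int_{B_i}h(u)\big)_{i,u}$.

Now let $k\to\infty$ and extract weakly convergent measures diagonally. We obtain nonnegative measures $\nu_B$, additive in $B\in\bigcup_k\mathcal P_k$, such that

$$\nu_T\le\nu,\qquad\int q(\theta,u)\,\nu_B(d\theta)=\int_Bh(u)\quad(u\in Q).$$

Put $\nu_{k,t}=\nu_B/\mu(B)$ for $t$ in the atom $B$ of $\mathcal P_k$. For continuous $\psi\ge0$, the sequence $\int\psi\,d\nu_{k,t}$ is a nonnegative martingale. Taking a countable dense family of such $\psi$, we see that $\nu_{k,t}$ a.s. converges weakly to a finite measure $\nu_t$. Fatou's lemma gives $\int\nu_t\,\mu(dt)\le\nu$. Finally, for $u\in Q$,

$$\int q(\theta,u)\,\nu_t(d\theta)=\lim_k\mathbb E[h(u)|\mathcal P_k](t)=h(t,u)\quad\text{a.s.}$$

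By continuity in $u$, we get $h\in\mathcal H$. □

Let $\operatorname{supp}\mathbf u$ denote the support of the law of $\mathbf u$, and put

$$R(\mathbf u)\stackrel{\rm def}{=}\int_\Theta\ \sup_{v\in\operatorname{supp}\mathbf u}q(\theta,v)\ \nu(d\theta).$$

Thus $R$ charges each lost scenario at the worst decision which the strategy uses.

**Theorem 4** *In addition to the hypotheses of Theorem 3, let $p>1$ and $j(\xi,u)\ge\alpha|u|^p-\beta$ with $\alpha>0$. For every sequence $\mathcal B_n\to\mathcal B$, the cluster points of the optimal values $\min F_n$ belong to*

$$\big[\,\min F,\ \inf(F+R)\,\big].$$

*Each point of this interval is the limit of $\min F_n$ for some sequence of finite σ-fields $\mathcal B_n\to\mathcal B$.*

*Proof:* Put $\lambda(h)=\min(F+I(h))$ and $\lambda^*=\inf(F+R)$. By (A2), $R(0)=\lim\int_{E_n}f_n(0)=0$, so $\lambda^*\le F(0)$.

*Step 1: $R(\mathbf u)=\sup_{h\in\mathcal H}I(h)(\mathbf u)$ for $\mathcal B$-measurable $\mathbf u$.* The definition of $\mathcal H$ gives $I(h)\le R$. For the converse, take distinct points $v_1,\dots,v_N$ of $\operatorname{supp}\mathbf u$. Partition $\Theta$ into sets $\Theta_i$ on which $q(\theta,v_i)$ is the largest of the $N$ values. For small $\rho$, put

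$$B_i=\{|\mathbf u-v_i|<\rho\},\qquad\nu_t=\sum_i\frac{1_{B_i}(t)}{\mu(B_i)}\,\nu|_{\Theta_i}.$$

As $\rho\to0$, $I(h)(\mathbf u)$ tends to $\int\max_iq(\theta,v_i)\,d\nu$. Let the $v_i$ run through a countable dense subset of $\operatorname{supp}\mathbf u$.

*Step 2: $\sup_{\mathcal H}\lambda=\lambda^*$.* Step 1 gives $\lambda(h)\le\lambda^*$. Let $a<\lambda^*$. The set $W=\{F\le F(0)\}$ is convex and weakly compact. By Step 1, for each $\mathbf u\in W$ some $F+I(h)$ has a continuous affine minorant $L$ with $L(\mathbf u)>a$. By compactness, finitely many pairs $(h_i,L_i)$ give $\max_iL_i>a$ on $W$.

Separate the image of $W$ under $(L_i)_i$ from $\prod_i(-\infty,a]$. This gives convex weights $s_i$ with $\sum_is_iL_i>a$ on $W$. Outside $W$ we have $F>a$. Hence $\lambda(\sum_is_ih_i)\ge a$.

*Step 3: the bounds.* The minimizers of $F_n$ are bounded in $L^p$, and their weak cluster points are $\mathcal B$-measurable. Lemma 2, applied to $f_n$, gives $\liminf_n\min F_n\ge\min F$.

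Any subsequence of $(f_n)$ has the same concentration. By Proposition 1 and Theorem 3, any subsequence of $(F_n)$ thus has a further one which **s**-epi-converges to some $F+I(h)$ with $h\in\mathcal H$. Along it, $\limsup_n\min F_n\le\lambda(h)\le\lambda^*$.

*Step 4: attainment.* By Theorem 1(ii) and coercivity, each $\lambda(h)$ with $h\in\mathcal H$ is the limit of $\min F_n$ for suitable finite σ-fields. By truncation, the infimum defining $\lambda(sh)$ can be restricted to bounded $\mathbf u\in\operatorname{dom}F$, for which $I(h)(\mathbf u)<\infty$. So $s\mapsto\lambda(sh)$ is concave and upper semicontinuous on $[0,1]$, hence continuous.

With Step 2, this shows that $\min F$ and all points of $[\min F,\lambda^*)$ are attained. Since Kudo convergence is metrizable, a diagonal argument gives the endpoint $\lambda^*$. □

We end with the information structure of the example in [6]. Let $T=(-1,1)$ carry the uniform law, and let $\mathcal B=\sigma(|t|)$. Take $p=2$, $\kappa>0$ and

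$$j(\xi,u)=(\xi u-1)^2+u^2,\qquad\boldsymbol\xi=1_{\{t>1/2\}},\qquad\boldsymbol\xi_n=\boldsymbol\xi+\sqrt{\kappa n}\,1_{\{|t|<1/n\}}.$$

Then $\boldsymbol\xi_n\to\boldsymbol\xi$ almost surely and in $L^1$. Definition 3 holds on the one-point compactification $\Theta=\mathbb R\cup\{\infty\}$, with $w_n=1+\boldsymbol\xi_n^2$, $\theta_n=\boldsymbol\xi_n$, $E_n=\{|t|<1/n\}$ and

$$q(\theta,u)=\frac{j(\theta,u)}{1+\theta^2},\qquad q(\infty,u)=u^2.$$

The measure $\nu$ is the mass $\kappa$ at $\infty$. By Theorem 3, the attainable functionals are exactly

$$F(\mathbf u)+\mathbb E[\mathbf a\,\mathbf u^2]\qquad\text{with $\mathbf a\ge0$ even and }\mathbb E[\mathbf a]\le\kappa .$$

Here $R(\mathbf u)=\kappa\|\mathbf u\|_\infty^2$. By Jensen's inequality, $F+R$ is minimized by a strategy equal to a constant $x$ on $\{|t|>1/2\}$ and to $0$ elsewhere. Such a strategy costs $1-x/2+(3/4+\kappa)x^2$. By Theorem 4, the limits of the optimal values are exactly the points of

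$$\Big[\frac{11}{12},\ 1-\frac1{12+16\kappa}\Big].$$
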